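\documentclass[longbibliography]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Specific heat on the Nishimori line for correlated disorder of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the $\pm J$ Ising spin glass with gauge-invariant correlations in the disorder, the specific heat on the Nishimori line is known to be bounded by the slope of the average energy along the line. This slope is finite for weak short-range correlations. We study how far the result can be extended. We first prove a bound that does not rely on any regularity of the energy. At every finite positive temperature on the line, and in every dimension, the specific heat per bond is bounded uniformly in the volume for finite-range correlations of any fixed strength. We then prove lower bounds. For plaquette correlations on the square lattice, at Onsager's coupling $K_c$, the specific heat per site is $(128K_c^2/15\pi+o(1))K_2$ as the plaquette coupling $K_2$ tends to infinity. The earlier inequality is asymptotically an equality there. Examples on graphs with two sites of high degree show that, over all graphs, our bound has the optimal exponential rate in the strength of the correlations and the optimal dependence on their range. On these graphs, arbitrarily weak correlations of long range can make the specific heat per bond diverge.
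\end{abstract}

\maketitle

\section{Introduction}

Gauge symmetry is one of the few sources of exact information on finite-dimensional spin glasses. On the Nishimori line of the $\pm J$ model with $N_B$ independent bonds, the average energy at inverse temperature $K=1/T$ is $E=-N_B\tanh K$. The specific heat obeys $T^2C\le N_B\sech^2K$ and so does not diverge, even at the multicritical point \cite{N81,Nbook}.

Nishimori \cite{N22} extended this theory to correlated disorder by adding a gauge-invariant plaquette term, with coefficient $K_2$, to the distribution of the bonds. The energy then becomes an expectation value in the $Z_2$ gauge Higgs model. He showed that it is analytic for small $K_2$, and for all $K_2>0$ on the square lattice, and that
\begin{align}
T^2C\le-\frac{dE}{dK},\label{eq:old}
\end{align}
where the derivative is taken along the Nishimori line. Finiteness of the specific heat is thus deduced from regularity of the energy. The argument stops where the slope of the energy becomes infinite, which according to simulations first happens at $K_2\approx0.69$ on the cubic lattice \cite{Tup}. The only result beyond this limitation that we know of concerns one exactly solvable distribution, for which the specific heat is finite although the energy is singular \cite{N26}.

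We show that neither weak correlations nor a regular energy are needed. Theorem~\ref{th:upper} bounds $T^2C/N_B$ on any graph in terms of $K$ and two parameters, which measure the strength and the range of the correlations. It covers the plaquette model for every $K_2$ in every dimension. It also allows infinitely many loop terms, provided that their couplings are summable when weighted by the loop lengths.

Two further theorems limit what can be improved. Theorem~\ref{th:square} shows that no bound uniform in $K_2$ exists on the square lattice. At Onsager's coupling both sides of Eq.~(\ref{eq:old}) grow linearly in $K_2$, with the same explicit coefficient. Theorem~\ref{th:examples} shows that the dependence of Theorem~\ref{th:upper} on each of its two parameters is essentially optimal over all graphs. The examples used there have two sites of high degree and are not lattices.

Section~\ref{sec:main} introduces the model, proves the upper bound and states the lower bounds. Section~\ref{sec:conclusion} describes what remains open. The lower bounds are proved in the Appendixes.

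\section{Specific heat with correlated disorder}
\label{sec:main}

\subsection{Model}

Take a finite graph with $N$ sites and $N_B$ bonds. The Hamiltonian is $H=-\sum_{\langle ij\rangle}\tau_{ij}S_iS_j$ with $S_i,\tau_{ij}=\pm1$, and $Z_s(K)$ is its partition function. The quenched bonds have the distribution
\begin{align}
P(\tau)=\frac1{Z_\tau}\,e^{K_1M(\tau)+V(\tau)},\qquad M(\tau)=\sum_b\tau_b ,
\end{align}
where $b$ runs over the bonds. The real function $V$ is invariant under the gauge transformations $\tau_{ij}\to\tau_{ij}\sigma_i\sigma_j$ with $\sigma_i=\pm1$. The plaquette model of Ref.~\cite{N22} has $V=K_2\sum_\Box\tau_\Box$ on the $d$-dimensional hypercubic lattice, where $\tau_\Box$ is the product of the bonds around a plaquette.

Square brackets and $\Var$ denote the mean and variance under $P$, and angular brackets denote thermal averages. We put $E=[\av H]$ and $T^2C=[\av{H^2}-\av H^2]$. We always work on the Nishimori line $K=K_1>0$.

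Let $\tau^b$ be $\tau$ with the bond $b$ reversed, and write $F^b(\tau)=F(\tau^b)$. Define
\begin{align}
U_b=\tfrac12(V-V^b),\qquad U_{bb'}=U_{b'b}=\tfrac12\big(U_{b'}-U_{b'}^{\,b}\big)\quad(b\ne b'),
\end{align}
and
\begin{align}
\Delta=\max_{b,\tau}|U_b|,\qquad \Lambda=\max_b\sum_{b'\ne b}\max_\tau|U_{bb'}| .
\end{align}
We can write $U_b=\tau_bw_b$, where $w_b$ does not depend on $\tau_b$. Given all other bonds, $\tau_b$ has mean $\tanh(K+w_b)$. Thus $\Delta$ measures the strength of the correlations. The parameter $\Lambda$ adds up the influences of the other bonds on $w_b$, and we refer to it as the range.

If $V=\sum_\gamma J_\gamma\prod_{b\in\gamma}\tau_b$ is a sum over loops or unions of loops, then
\begin{align}
\Delta\le\max_b\sum_{\gamma\ni b}|J_\gamma|,\qquad
\Lambda\le\max_b\sum_{\gamma\ni b}(|\gamma|-1)|J_\gamma| ,\label{eq:loops}
\end{align}
where $|\gamma|$ is the number of bonds in $\gamma$.

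\subsection{Upper bound}

\subsubsection{The specific heat as a conditional variance}

Let $\phi$ denote the gauge orbit of $\tau$, that is, its pattern of frustration.

\begin{lemma}\label{le:cond}
On the Nishimori line, $E=-[M]$ and
\begin{align}
T^2C=\big[\Var(M\,|\,\phi)\big],\qquad -\frac{dE}{dK}=\Var(M),
\end{align}
where $V$ is held fixed in the derivative.
\end{lemma}

\begin{proof}
Fix $\tau$. The map $S\mapsto\tau'=(\tau_{ij}S_iS_j)$ covers every point of the orbit $\phi$ equally often, and $-H=M(\tau')$. The thermal distribution of $\tau'$ is therefore proportional to $e^{KM(\tau')}$ on $\phi$. Since $V$ is constant on $\phi$, this is the conditional distribution $P(\,\cdot\,|\,\phi)$. The formulas for $E$ and $C$ follow, and the last formula follows by differentiating $[M]$.
\end{proof}

In these terms Eq.~(\ref{eq:old}) says that conditioning reduces the variance on average. More generally,
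\begin{align}
T^2C\le\big[(M-G)^2\big]\label{eq:est}
\end{align}
for every gauge-invariant function $G$, and Eq.~(\ref{eq:old}) is the case $G=[M]$. We will choose a function $G$ that follows the large fluctuations of $M$.

\subsubsection{A bound for any strength}

\begin{theorem}\label{th:upper}
For every finite graph, every gauge-invariant $V$ and every $K=K_1>0$,
\begin{align}
\frac{T^2C}{N_B}\le\frac{e^{2K}}{\sinh^22K}\,(1+4\Lambda)\,e^{2\Delta}.\label{eq:new}
\end{align}
For the plaquette model one may take $\Delta=2(d-1)|K_2|$ and $\Lambda=6(d-1)|K_2|$.
\end{theorem}

\begin{proof}
Reversing a bond commutes with gauge transformations, so $U_b$ is gauge invariant. Put
\begin{align}
\xi_b=e^{-2K\tau_b}-e^{-2U_b},\qquad G=\sum_b\frac{\cosh2K-e^{-2U_b}}{\sinh2K}.
\end{align}
Then $G$ is gauge invariant, and $e^{-2K\tau_b}=\cosh2K-\tau_b\sinh2K$ gives
\begin{align}
M-G=-\frac1{\sinh2K}\sum_b\xi_b .\label{eq:MG}
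\end{align}

We have $P(\tau^b)=P(\tau)e^{-2K\tau_b-2U_b}$. The change of variables $\tau\to\tau^b$ therefore gives $[e^{-2U_b}F]=[e^{-2K\tau_b}F^b]$ for any function $F$. Equivalently,
\begin{align}
[\xi_bF]=\big[e^{-2K\tau_b}(F-F^b)\big].\label{eq:flip}
\end{align}
Take $F=\xi_{b'}$ with $b'\ne b$. By the mean value theorem, $|F-F^b|\le4e^{2\Delta}|U_{bb'}|$, and so
\begin{align}
\sum_{b'\ne b}\big|[\xi_b\xi_{b'}]\big|\le4\Lambda e^{2K+2\Delta}.\label{eq:off}
\end{align}

For the diagonal term, write $\xi_b=2\tau_be^{-\tau_b(K+w_b)}\sinh(w_b-K)$. Given the other bonds, $\xi_b$ has mean zero and $e^{-2\tau_b(K+w_b)}$ has mean one. Hence
\begin{align}
[\xi_b^2]=4\big[\sinh^2(w_b-K)\big]\le e^{2K+2\Delta}.\label{eq:diag}
\end{align}
Equations (\ref{eq:est}), (\ref{eq:MG}), (\ref{eq:off}) and (\ref{eq:diag}) prove Eq.~(\ref{eq:new}). The values for the plaquette model follow from Eq.~(\ref{eq:loops}).
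\end{proof}

Equation (\ref{eq:flip}) is a form of Callen's identity \cite{Callen}, and the use of such identities to bound fluctuations is familiar from Stein's method \cite{Chat}. Its value here is that $\xi_b$ splits into a bond energy and a function of the frustration alone. For $V=0$, the equality in Eq.~(\ref{eq:diag}) recovers the classical bound $N_B\sech^2K$.

\subsubsection{Consequences}

For correlations of finite range we can also move the temperature off the line while keeping the disorder fixed.

\begin{corollary}
Suppose that each $U_b$ depends on at most $q$ bonds other than $b$. With the disorder fixed at $K_1=K$, and for every real $t$,
\begin{align}
0\le\big[\ln Z_s(K+t)-\ln Z_s(K)\big]+tE\le\frac{(q+1)(e^{2K}+e^{2\Delta})^2}{2\sinh^22K}\,N_Bt^2 .
\end{align}
\end{corollary}

\begin{proof}
The first inequality is convexity of $\ln Z_s$. Since $[G]=[M]$ and $G$ is a function of $\phi$, the middle expression is the average of the logarithm of the conditional mean of $e^{t(M-G)}$ given $\phi$. By Jensen's inequality it is at most $\ln[e^{t(M-G)}]$.

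Colour the bonds with $q+1$ colours so that $U_{bb'}\equiv0$ whenever $b\ne b'$ have the same colour. Given the bonds of the other colours, the $\xi_b$ of one colour are independent, have mean zero and are bounded by $B=e^{2K}+e^{2\Delta}$. H\"older's inequality and Hoeffding's lemma give $[e^{s\sum_b\xi_b}]\le e^{(q+1)s^2B^2N_B/2}$. Now use Eq.~(\ref{eq:MG}).
\end{proof}

The corollary passes to the thermodynamic limit. It excludes latent heat at any point of the Nishimori line. It also excludes a leading singularity $|t|^{2-\alpha}$ with $\alpha>0$ in the free energy there, in agreement with the Harris criterion \cite{Harris,CCFS}.

The following example shows that Theorem~\ref{th:upper} applies even when the energy jumps along the line. Choose a checkerboard of $n$ bond-disjoint plaquettes in the square lattice. Let $X$ be the sum of their $\tau_\Box$, and put $V=X^3/2n^2$. Then $\Delta\le3/2$ and $\Lambda\le17$, so $C/N_B$ is bounded.

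In this example the chosen plaquettes form a Curie--Weiss model in the field $g=\operatorname{artanh}(\tanh^4K)$. Hence $X/n$ concentrates on the maximizers of $s(x)+gx+x^3/2$, where $s(x)$ is the entropy of a sign with mean $x$. The maximizer is $0$ at $g=0$ and tends to $1$ as $g\to\infty$. It never lies near $1/\sqrt3$, where the second derivative $3x-(1-x^2)^{-1}$ is positive. It therefore jumps at some $K>0$, and so does the limiting energy per site.

\subsection{Lower bounds}

\subsubsection{The plaquette model on the square lattice}

The bound of Theorem~\ref{th:upper} grows with $K_2$. Some growth is unavoidable, and we can determine it exactly at the critical coupling $K_c=\frac12\ln(1+\sqrt2)$ of the pure model in two dimensions.

\begin{theorem}\label{th:square}
Consider the plaquette model on a square box of $N$ sites in $\mathbb Z^2$, with free boundaries, at $K=K_1=K_c$. As $K_2\to\infty$,
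\begin{align}
\liminf_{N\to\infty}\frac{T^2C}N=\Big(\frac{128}{15\pi}+o(1)\Big)K_2,\qquad
\limsup_{N\to\infty}\Big(-\frac1N\frac{dE}{dK}\Big)=\Big(\frac{128}{15\pi}+o(1)\Big)K_2 .
\end{align}
\end{theorem}

Thus $C/N\approx0.5275\,K_2$ for large $K_2$. In particular, even at this fixed temperature, Eq.~(\ref{eq:old}) cannot be improved by a factor less than one that is independent of $K_2$.

The proof is in Appendix~\ref{app:square}. The disorder distribution is dual to the critical Ising model in a field $h\approx e^{-2K_2}$, whose correlation length is of order $L=h^{-8/15}$. Boxes much smaller than $L$ are typically free of frustration. We show that the thermal fluctuations inside such boxes already contribute $(8/\pi)\ln L$ per site, and that larger scales contribute $o(\ln L)$ to $\Var(M)$.

Along the way we prove that the specific heat per site of the pure model at $K_c$ in a small field is $(64K_c^2/15\pi+o(1))\ln(1/h)$. This amplitude is expected from scaling and appears as a prediction in Ref.~\cite{Plechko}. We do not know of an earlier proof.

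\subsubsection{Optimality on general graphs}

\begin{theorem}\label{th:examples}
Fix $K=K_1>0$. The following hold for graphs consisting of two sites joined by many disjoint paths.

(a) There are constants $c,A>0$ such that, for every sufficiently large $\Delta_0$, some such graph carries a gauge-invariant $V$ with
\begin{align}
\Delta\le\Delta_0,\qquad\Lambda\le A\Delta_0,\qquad T^2C\ge c\,N_B\,e^{2\Delta_0}.
\end{align}

(b) For every $\delta>0$ there are $c>0$ and a sequence of such graphs, with $N_B\to\infty$, carrying gauge-invariant functions $V$ with
\begin{align}
\Delta\le\delta,\qquad\Lambda\le\delta N_B,\qquad T^2C\ge c\,N_B^2 .
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:examples}. By part (a), the factor $e^{2\Delta}$ in Eq.~(\ref{eq:new}) cannot be replaced by a constant times $e^{\lambda\Delta}$ with $\lambda<2$. By part (b), the factor $1+4\Lambda$ cannot be replaced by a sublinear one.

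In part (b) the conditional distribution of every bond, given all the others, is as close as we wish to that of the uncorrelated model. Nevertheless the thermal fluctuations of the energy are of the order of the volume.

\section{Conclusion}
\label{sec:conclusion}

On the Nishimori line, gauge-invariant correlations of finite range keep the specific heat per bond finite whatever their strength, because the frustration determines the energy up to fluctuations of order $\sqrt{N_B}$. The bound must depend on the strength, as the square lattice shows. On general graphs a restriction on the range is also necessary, however weak the correlations are.

Two questions remain open. Theorem~\ref{th:square} gives a lower bound on the maximum of the specific heat over $K$, but we have proved the matching upper bound only at $K_c$. We have also not determined the true growth with $K_2$ on the hypercubic lattice for $d\ge3$, where the examples of Theorem~\ref{th:examples} give no information.

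\appendix

\section{Proof of Theorem \ref{th:square}}
\label{app:square}

\subsection{Known results on the pure model}

In this Appendix, $\av\cdot_h$ is the infinite-volume Ising measure on $\mathbb Z^2$ with coupling $K_c$ and field $h\ge0$, and $\av{F;F'}$ denotes a covariance. We write $\|\cdot\|$ for the maximum norm and $B_r(x)=\{y:\|y-x\|\le r\}$, with $B_r=B_r(0)$. The measure in a box $B$ with the spins on $\partial B$ fixed to $\omega$ is $\av\cdot^\omega_{B,h}$. For an edge $e=\langle xy\rangle$, let $x_e$ be its left or lower end and put $\eps_e=\sigma_x\sigma_y-1/\sqrt2$. The letters $A$ and $c$ denote positive absolute constants that may change from line to line.

We use the GKS, FKG and GHS inequalities and reflection positivity \cite{FV}, together with four published results.

\begin{enumerate}
\item[(I1)] $\av{\eps_e}_0=0$, and $\av{\eps_e\eps_f}_0=(1+o(1))\pi^{-2}|x_e-x_f|^{-2}$ as the Euclidean distance $|x_e-x_f|$ tends to infinity \cite{Hecht,CHI}. Consequently
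\begin{align}
\sum_{f:\,\|x_f-x_e\|\le r}\av{\eps_e\eps_f}_0=\Big(\frac4\pi+o(1)\Big)\ln r .\label{eq:log}
\end{align}
\item[(I2)] $\av{\sigma_0}^+_{B_r,0}\le Ar^{-1/8}$ \cite{DHN}, and $\av{\eps_e}^+_{B_r(x_e),0}\le A/r$ \cite{HS}.
\item[(I3)] In the critical Ising random-cluster model on the annulus between $\partial B_r$ and $\partial B_{2r}$, with any boundary condition, an open path crosses the annulus with probability at most $1-\rho_0$. Here $\rho_0>0$ is absolute \cite{DHN}.
\item[(I4)] There is $c_0>0$ such that $\av{\sigma_x;\sigma_y}_h\le A\exp(-c_0h^{8/15}\|x-y\|)$ for $0<h\le1$ (Theorem 1 of Ref.~\cite{CJN}).
\end{enumerate}

\subsection{Influence of boundary conditions}

The first lemma is a spin version of the mixing property of the random-cluster model \cite{DHN}. We include the proof because we need arbitrary spin boundary conditions.

\begin{lemma}\label{le:mix}
There is a bounded function $\chi\ge1$ on $[8,\infty)$, tending to $1$ at infinity, with the following property. If $R\ge8r$ and $F\ge0$ depends only on the spins in $B_r$, then for every $\omega$,
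\begin{align}
\chi(R/r)^{-1}\av F_0\le\av F^\omega_{B_R,0}\le\chi(R/r)\av F_0 .
\end{align}
\end{lemma}

\begin{proof}
Consider the edges of $B_R$ that are not edges of $B_r$. Let $Z(s,\omega)$ be their partition function, with spins $s$ on $\partial B_r$ and $\omega$ on $\partial B_R$. Let $\psi$ be the random-cluster measure on these edges with both boundaries wired together. Up to a constant factor, $Z(s,\omega)$ equals $\psi(\mathcal F)$, where $\mathcal F$ is the event that no open path joins boundary sites of opposite signs.

Divide the annulus into concentric annuli $\mathcal A_1,\mathcal A_2,\mathcal A_3$, from the inside outward, each containing $k=\lfloor\frac13\log_2(R/r)\rfloor$ dyadic annuli. Let $\mathcal D_i$ be the event that no open path crosses $\mathcal A_i$. By (I3), $\psi(\mathcal D_i)\ge\rho:=1-(1-\rho_0)^k$.

Let $\mathcal F_s$ be the event that no open path within $\mathcal A_1$ joins sites of $\partial B_r$ of opposite signs. Define $\mathcal F_\omega$ in the same way with $\mathcal A_3$ and $\partial B_R$. All these events are decreasing, and
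\begin{align*}
\mathcal F_s\cap\mathcal D_1\cap\mathcal F_\omega\cap\mathcal D_3\subset\mathcal F\subset\mathcal F_s\cap\mathcal F_\omega .
\end{align*}
The FKG inequality gives $\psi(\mathcal F)\ge\rho^2\psi(\mathcal F_s)\psi(\mathcal F_\omega)$.

For the opposite bound, let $\psi^0$ be $\psi$ conditioned on all edges of $\mathcal A_3$ being closed. By monotonicity, $\psi(\mathcal F_s\,|\,\mathcal F_\omega)\le\psi^0(\mathcal F_s)$. Now reveal $\mathcal A_3$ and all edges touching the open cluster of the outer boundary of $\mathcal A_2$. On $\mathcal D_2$ no edge of $\mathcal A_1$ is revealed, and the unrevealed edges have the law $\psi^0$ conditioned on further edges being closed. Hence $\psi(\mathcal F_s)\ge\rho\,\psi^0(\mathcal F_s)$, which gives $\psi(\mathcal F)\le\rho^{-1}\psi(\mathcal F_s)\psi(\mathcal F_\omega)$.

The distribution of the spins in $B_r$ depends on $\omega$ only through $Z(s,\omega)$. For two choices of $\omega$, these distributions therefore differ by a factor of at most $\rho^{-6}$. Since $\av\cdot_0$ is a mixture of them, we may take $\chi=\rho^{-6}$.
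\end{proof}

We will repeatedly use the following consequence of the Markov property. Suppose that $F$ and $F'$ are supported in two boxes that overlap at most along their boundaries. Their covariance then equals that of their conditional means given the boundary spins of the boxes. It is therefore bounded by the product of the largest absolute values of these means. We call this the two-box bound. Ref.~\cite{DM} develops related estimates for the random-cluster model.

\begin{lemma}\label{le:bdry}
There is $\kappa\in(0,1]$ such that, whenever $r\ge1$ and $0\le hr^{15/8}\le\kappa$, the following hold for every $\omega$ and every edge with $x_e=0$:
\begin{align}
\big|\av{\sigma_0}^\omega_{B_r,h}\big|\le Ar^{-1/8},\qquad
\big|\av{\eps_e}^\omega_{B_r,h}\big|\le\frac Ar,\qquad
\big|\av{\eps_e}^\omega_{B_r,h}-\av{\eps_e}^\omega_{B_r,0}\big|\le Ahr^{7/8}.
\end{align}
\end{lemma}

\begin{proof}
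For $2\le\|y\|<r$, put $u=\lfloor\|y\|/2\rfloor$ and $v=\min(u,r-\|y\|)$. The two-box bound applies to $B_u$ and $B_v(y)$ inside $B_r$, and
\begin{align}
\sum_yu^{-\beta}v^{-1/8}\le Ar^{15/8-\beta}\qquad(\beta=1/8\text{ or }1).\label{eq:sum}
\end{align}
The sites with $\|y\|\le1$ contribute at most a constant to the sums below.

For the first bound we follow Ref.~\cite{CGN}. Monotonicity, the GHS inequality, (I2) and Eq.~(\ref{eq:sum}) give
\begin{align*}
-\av{\sigma_0}^+_{B_r,0}\le\av{\sigma_0}^\omega_{B_r,h}
\le\av{\sigma_0}^+_{B_r,0}+h\sum_y\av{\sigma_0;\sigma_y}^+_{B_r,0}
\le Ar^{-1/8}+Ahr^{7/4}.
\end{align*}
This proves the first bound for all $hr^{15/8}\le1$.

Next let $h=0$. We may assume $r\ge16$. Put $s=\lfloor r/8\rfloor$, and let $X$ be the conditional mean of $\eps_e$ given the spins on $\partial B_s$. The GKS inequalities show that $X$ is largest for plus spins, so $X\le A/s$ by (I2). Since $\av X_0=0$, we get $\av{|X|}_0\le2A/s$. Lemma~\ref{le:mix}, applied to $|X|$, now gives $|\av{\eps_e}^\omega_{B_r,0}|\le A_0/r$ with an absolute constant $A_0$.

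Finally we prove the second bound, with constant $2A_0$, by induction on $r$. Suppose that it holds for smaller radii. For $0\le h'\le h$, the two-box bound and Eq.~(\ref{eq:sum}) give
\begin{align*}
\Big|\frac{\partial}{\partial h'}\av{\eps_e}^\omega_{B_r,h'}\Big|\le\sum_y\big|\av{\eps_e;\sigma_y}^\omega_{B_r,h'}\big|\le A_1r^{7/8},
\end{align*}
where $A_1$ does not depend on $\kappa$. Integration gives the third bound, and also $|\av{\eps_e}^\omega_{B_r,h}|\le(A_0+A_1\kappa)/r$. The choice $\kappa=\min(1,A_0/A_1)$ closes the induction.
\end{proof}

\subsection{Energy correlations in a small field}

From now on $h>0$ is small and $L=\lfloor(\kappa/h)^{8/15}\rfloor$.

\begin{lemma}\label{le:field}
As $h\to0$, $\ \sum_f\av{\eps_e;\eps_f}_h=(4/\pi+o(1))\ln L$.
\end{lemma}

\begin{proof}
Take $x_e=0$ and write $r=\|x_f\|$. The terms with $r\le1$ contribute $O(1)$. The two-box bound with radius $\lfloor r/2\rfloor$ and Lemma~\ref{le:bdry} give
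\begin{align}
|\av{\eps_e;\eps_f}_h|\le Ar^{-2}\qquad(2\le r\le2L).\label{eq:mid}
\end{align}
The range $L/\ln L<r\le2L$ therefore contributes $O(\ln\ln L)$.

\emph{Short distances, $2\le r\le L/\ln L$.} We claim that the laws of the spins in $B_{2r}$ under $\av\cdot_h$ and $\av\cdot_0$ differ by $o(1)$ in total variation, uniformly in $r$. Put $R=\lfloor\sqrt{rL}\rfloor$ and fix $\omega$ on $\partial B_R$. For interior sites $x,y$ with $\|x-y\|\ge2$, use the two-box bound with radii $\min(\lfloor\|x-y\|/2\rfloor,R-\|x\|)$ and $\min(\lfloor\|x-y\|/2\rfloor,R-\|y\|)$. By Lemma~\ref{le:bdry}, the variance of $\sum_x\sigma_x$ under $\av\cdot^\omega_{B_R,h'}$ is at most $AR^{15/4}$ for $h'\le h$. The Cauchy--Schwarz inequality then gives, for $|F|\le1$,
\begin{align*}
\big|\av F^\omega_{B_R,h}-\av F^\omega_{B_R,0}\big|\le AhR^{15/8}=o(1).
\end{align*}
Since $R/r\to\infty$, Lemma~\ref{le:mix} completes the proof of the claim.

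Let $X_h$ and $Y_h$ be the conditional means, in the field $h$, of $\eps_e$ and $\eps_f$ given the boundary spins of their boxes of radius $\lfloor r/2\rfloor$. They depend only on spins in $B_{2r}$. By Lemma~\ref{le:bdry}, they are $O(1/r)$ and differ from $X_0$ and $Y_0$ by $o(1/r)$. Hence, uniformly in this range,
\begin{align*}
\av{\eps_e;\eps_f}_h=\av{X_h;Y_h}_h=\av{X_0;Y_0}_0+o(r^{-2})=\av{\eps_e\eps_f}_0+o(r^{-2}).
\end{align*}
By Eq.~(\ref{eq:log}), the short distances contribute $(4/\pi+o(1))\ln L$.

\emph{Long distances, $r>2L$.} The functions $\sigma_x+\sigma_y\pm\sigma_x\sigma_y$ are increasing. The GKS and FKG inequalities therefore give
\begin{align}
0\le\av{\eps_e;\eps_f}_h\le\sum_{x\in e,\,y\in f}\av{\sigma_x;\sigma_y}_h .\label{eq:fkg}
\end{align}
Let $g(s)$ be the covariance between the energy of an edge at distance $s$ from a lattice line and that of its mirror image in the line. There are two such functions, one for each orientation of the edge, and the argument applies to both.

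Reflection positivity and translation invariance give $g(s)^2\le g(s-1)g(s+1)$. Thus the ratio $g(s+1)/g(s)$ is nondecreasing, unless $g$ vanishes for all $s\ge1$. By Eq.~(\ref{eq:fkg}) and (I4), $g(s)\le Ae^{-2ms}$ with $m=c_0h^{8/15}$. None of the ratios can therefore exceed $e^{-2m}$. Equation (\ref{eq:mid}) gives $g(\lfloor L/2\rfloor)\le AL^{-2}$, and $mL$ is bounded above and below by positive constants. It follows that
\begin{align*}
g(s)\le AL^{-2}e^{-cs/L}\qquad(s\ge L/2).
\end{align*}
Some lattice line separates $e$ from $f$ and is at distance at least $r/2-2$ from both. The Cauchy--Schwarz inequality for reflection in this line gives $\av{\eps_e;\eps_f}_h\le AL^{-2}e^{-cr/L}$. The long distances thus contribute $O(1)$.
\end{proof}

\subsection{Upper bound on the slope of the energy}

Let $N_p$ be the number of plaquettes. Expanding in plaquettes gives the standard duality \cite{Wegner}
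\begin{align}
Z_\tau=(2\cosh K)^{N_B}(\cosh K_2)^{N_p}\sum_{\Omega}(\tanh K_2)^{|\Omega|}(\tanh K)^{|\partial\Omega|},\label{eq:dual}
\end{align}
where $\Omega$ runs over sets of plaquettes and $\partial\Omega$ is the set of bonds in exactly one plaquette of $\Omega$. Put $\sigma=-1$ on $\Omega$ and $\sigma=+1$ elsewhere. The summand is then the weight of an Ising model on the dual lattice with plus boundary conditions. Its coupling $K^*$ and field $h$ satisfy $e^{-2K^*}=\tanh K$ and $\tanh h=e^{-2K_2}$. We denote its averages by $\av\cdot^+$.

At $K=K_c$ we have $K^*=K_c$ and $dK^*/dK=-1$. Also
\begin{align}
\ln L=\tfrac{16}{15}K_2+O(1).\label{eq:L}
\end{align}
Differentiating the logarithm of Eq.~(\ref{eq:dual}) twice gives
\begin{align*}
-\frac{dE}{dK}=\sum_{e,f}\av{\eps_e;\eps_f}^++O(N),
\end{align*}
with an error uniform in $K_2$.

Equation (\ref{eq:fkg}) also holds for $\av\cdot^+$, and the GHS inequality gives $\av{\sigma_x;\sigma_y}^+\le\av{\sigma_x;\sigma_y}_h$. By (I4), dominated convergence applies as $N\to\infty$. There are two edges per site, so Lemma~\ref{le:field} yields
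\begin{align}
\limsup_{N\to\infty}\Big(-\frac1N\frac{dE}{dK}\Big)\le\Big(\frac8\pi+o(1)\Big)\ln L .\label{eq:up}
\end{align}

\subsection{Lower bound on the specific heat}

Inserting $\tau_\Box$ in the expansion (\ref{eq:dual}) gives
\begin{align*}
[\tau_\Box]=\av{e^{-2h\sigma_\Box}}^+\ge1-\av{\sigma_\Box}^+\sinh2h .
\end{align*}
For a plaquette at distance more than $L+1$ from the boundary, Lemma~\ref{le:bdry} therefore implies
\begin{align}
P(\tau_\Box=-1)\le AhL^{-1/8}\le AL^{-2}.\label{eq:rare}
\end{align}

Call a bond of a box \emph{inner} if it does not lie along the boundary of the box. If a box has no frustrated plaquette, then $\tau_{ij}=\sigma_i\sigma_j$ on it, with $\sigma$ unique up to a global sign. Given this event and all bonds other than its inner bonds, $\sigma$ has the law of the pure model at $K_c$ in zero field, with fixed boundary spins. Further conditioning on $\phi$ does not change this law.

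Put $\ell=\lfloor L/(\ln L)^2\rfloor$ and $R=\lfloor L/\ln L\rfloor$. Tile the lattice with translates $Q$ of $B_\ell$ that overlap only along their boundaries, and keep the tiles at distance at least $2L$ from the boundary of the lattice. As $N\to\infty$ their number is asymptotic to $N/(2\ell)^2$.

Condition on $\phi$ and on all bonds that are not inner bonds of these tiles. Fixing $\phi$ amounts to fixing every $\tau_\Box$, and no plaquette contains inner bonds of two tiles. The tiles are therefore conditionally independent. Since extra conditioning reduces the average variance, Lemma~\ref{le:cond} gives
\begin{align}
T^2C\ge\sum_Q\big[\mathbf 1\{Q\text{ is unfrustrated}\}\,W_Q\big].\label{eq:tiles}
\end{align}
Here $W_Q$ is the variance of $\mathcal E=\sum_{e\text{ inner in }Q}\eps_e$ in the pure model, given the spins on $\partial Q$. It is unchanged when all these spins are reversed.

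By Eq.~(\ref{eq:rare}), the box of radius $R$ concentric with $Q$ is unfrustrated with probability $1-O(R^2/L^2)=1-o(1)$. We apply Lemma~\ref{le:mix} in that box to the nonnegative function $W_Q$. Since $R/\ell\to\infty$, each term of Eq.~(\ref{eq:tiles}) is at least $(1-o(1))\av{W_Q}_0$.

It remains to estimate $\av{W_Q}_0$. Denoting the conditional mean given the spins on $\partial Q$ by a bar, we have
\begin{align*}
\av{W_Q}_0=\av{\mathcal E^2}_0-\av{\overline{\mathcal E}^{\,2}}_0 .
\end{align*}
Split $\mathcal E=\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ contains the $O(\ell^2/\ln\ell)$ edges within distance $\ell/\ln\ell$ of $\partial Q$. All the correlations $\av{\eps_e\eps_f}_0$ are nonnegative. Applying Eq.~(\ref{eq:log}) to the edges of $\mathcal E_2$ and of $\mathcal E_1$, respectively, gives
\begin{align*}
\av{\mathcal E^2}_0\ge(2\ell)^2\Big(\frac8\pi-o(1)\Big)\ln\ell,\qquad
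\av{\overline{\mathcal E_1}^{\,2}}_0\le\av{\mathcal E_1^2}_0\le A\ell^2 .
\end{align*}
By Lemma~\ref{le:bdry} at $h=0$, an edge at distance $j$ from $\partial Q$ has conditional mean at most $A/j$ in absolute value. Summing over $\ell/\ln\ell\le j\le\ell$ gives $|\overline{\mathcal E_2}|\le A\ell\ln\ln\ell$. Hence $\av{\overline{\mathcal E}^{\,2}}_0=o(\ell^2\ln\ell)$. Since $\ln\ell\sim\ln L$, we conclude that
\begin{align}
\liminf_{N\to\infty}\frac{T^2C}N\ge\Big(\frac8\pi-o(1)\Big)\ln L .\label{eq:low}
\end{align}
Equations (\ref{eq:old}), (\ref{eq:L}), (\ref{eq:up}) and (\ref{eq:low}) prove Theorem~\ref{th:square}.\hfill$\square$

\section{Proof of Theorem \ref{th:examples}}
\label{app:examples}

Join two sites by $n_1$ paths of length $r\ge2$ and $n_2$ paths of length $r+1$, disjoint except at their ends. Let $\eta_i$ be the product of the bonds on path $i$. Let $X$ and $X'$ be the sums of the $\eta_i$ over the shorter and the longer paths, respectively. The gauge orbit of $\tau$ is specified by the pair $\{\eta,-\eta\}$, so every even function $V(\eta)$ is gauge invariant.

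Put $\theta=\tanh K$, $a=\operatorname{artanh}\theta^r$ and $a'=\operatorname{artanh}\theta^{r+1}$. With a dot denoting $d/dK$, define
\begin{align*}
Y=aX+a'X',\qquad\dot Y=\dot aX+\dot a'X' .
\end{align*}
The sum of $e^{KM}$ over all $\tau$ with given $\eta$ is $e^Y$ times a factor independent of $\eta$. Thus $\eta$ has weight $e^{Y+V}$, and the mean of $M$ given $\eta$ is $\dot Y$ plus a constant. Within an orbit, $\pm\eta$ have probabilities $e^{\pm Y}/(2\cosh Y)$. Lemma~\ref{le:cond} therefore gives
\begin{align}
T^2C\ge\big[\dot Y^2\sech^2Y\big].\label{eq:two}
\end{align}

We have $\dot a/a=r(\dot\theta/\theta)(1+O(\theta^{2r}))$, and similarly for $a'$. Hence $D=\dot a'/a'-\dot a/a$ tends to $\dot\theta/\theta>0$ as $r\to\infty$. Fix $r$ so large that $D>0$. Then
\begin{align}
\dot Y=\frac{\dot a'}{a'}\,Y-DaX .\label{eq:Ydot}
\end{align}
It suffices to arrange that $Y$ is bounded while $X$ is extensive. The two groups of paths then cancel in the free energy but not in the energy. Constants below may depend on $K$ and $r$.

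\emph{Part (a).} Take $n_1=n$, $n_2=\lfloor an/a'\rfloor$ and $m=n_1+n_2$, and put
\begin{align*}
V=\frac{\Delta_0}{2m}(X-X')^2 .
\end{align*}
Up to a constant, $V$ is a sum over pairs of paths with couplings $\pm\Delta_0/m$. Equation (\ref{eq:loops}) gives $\Delta\le\Delta_0$ and $\Lambda\le(2r+1)\Delta_0$.

Let $\phi_0$ be the orbit with $|X-X'|=m$. On it, $|X|=n$ and $|Y|\le a'$. Reversing $k\le m/2$ of the $\eta_i$ lowers $V$ by $2\Delta_0k(1-k/m)$ and multiplies $\cosh Y$ by at most $e^{2ak}$. Using $\binom mk\le(em/k)^k$, we get
\begin{align*}
\frac{1-P(\phi_0)}{P(\phi_0)}\le\sum_{1\le k\le m/2}\Big(m\,e^{1+2a-2\Delta_0}\,\frac{e^{2\Delta_0k/m}}k\Big)^k .
\end{align*}

Choose $n=\lfloor c_1e^{2\Delta_0}\rfloor$, with $c_1>0$ so small that $me^{2+2a-2\Delta_0}\le1/2$. The function $e^{2\Delta_0k/m}/k$ is log-convex in $k$. For large $\Delta_0$ it is at most $e$ at $k=1$ and at $k=m/2$, and hence in between. The sum is then at most $1$, so $P(\phi_0)\ge1/2$. Equations (\ref{eq:two}) and (\ref{eq:Ydot}) give $T^2C\ge cn^2$. Both $N_B$ and $e^{2\Delta_0}$ are of order $n$, which proves (a).

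\emph{Part (b).} Take $n_1=n_2=n$. Since $(a/a')\tanh a\to0$ as $r\to\infty$, for large $r$ we can define $g>0$ by $a'\tanh g=a\tanh a$. Put
\begin{align*}
V=\ln\cosh(aX-gX')-2\ln\cosh Y .
\end{align*}
Then $\Delta\le\max(a,g)+2a$, which is at most $\delta$ if $r$ is fixed large enough. Also $\Lambda\le N_B\Delta$, because $|U_{bb'}|\le\Delta$.

Let $P_0$ be the product distribution proportional to $e^{aX-gX'}$, with averages $[\cdot]_0$. For an even function $F(\eta)$, symmetrizing under $\eta\to-\eta$ gives $[F]=[F\sech Y]_0/[\sech Y]_0$. Equation (\ref{eq:two}) becomes
\begin{align}
T^2C\ge\frac{[\dot Y^2\sech^3Y]_0}{[\sech Y]_0}.\label{eq:ratio}
\end{align}

Under $P_0$, the sums $X$ and $X'$ are independent, with means $n\tanh a$ and $-n\tanh g$. The local central limit theorem gives $P_0(X=x)\le A/\sqrt n$ for all $x$. Summing over $x$ at fixed $X'$ shows that the denominator of Eq.~(\ref{eq:ratio}) is at most $A/\sqrt n$.

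By Chebyshev's inequality, $|X'+n\tanh g|\le2\sqrt n$ with probability at least $3/4$. For each such value of $X'$, choose an integer $x\equiv n\pmod2$ with $|ax+a'X'|\le a$. The definition of $g$ implies $|x-n\tanh a|\le2\sqrt n+1$. The local central limit theorem then gives $P_0(X=x)\ge c/\sqrt n$ for large $n$. On this event $|Y|\le a$, and $|\dot Y|\ge cn$ by Eq.~(\ref{eq:Ydot}). The numerator of Eq.~(\ref{eq:ratio}) is therefore at least $cn^{3/2}$, and $T^2C\ge cn^2$. Since $N_B=(2r+1)n$, this proves (b).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{N81} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{Nbook} H. Nishimori, \emph{Statistical Physics of Spin Glasses and Information Processing} (Oxford University Press, 2001).
\bibitem{N22} H. Nishimori, Analyticity of the energy in an Ising spin glass with correlated disorder, J. Phys. A \textbf{55}, 045001 (2022).
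\bibitem{Tup} I. S. Tupitsyn, A. Kitaev, N. V. Prokof'ev, and P. C. E. Stamp, Topological multicritical point in the phase diagram of the toric code model and three-dimensional lattice gauge Higgs model, Phys. Rev. B \textbf{82}, 085114 (2010).
\bibitem{N26} H. Nishimori, Exact mapping of a spin glass with correlated disorder to the pure Ising model, arXiv:2602.22657.
\bibitem{Callen} H. B. Callen, A note on Green functions and the Ising model, Phys. Lett. \textbf{4}, 161 (1963).
\bibitem{Chat} S. Chatterjee, Stein's method for concentration inequalities, Probab. Theory Relat. Fields \textbf{138}, 305 (2007).
\bibitem{Harris} A. B. Harris, Effect of random defects on the critical behaviour of Ising models, J. Phys. C \textbf{7}, 1671 (1974).
\bibitem{CCFS} J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, Finite-size scaling and correlation lengths for disordered systems, Phys. Rev. Lett. \textbf{57}, 2999 (1986).
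\bibitem{Plechko} V. N. Plechko, Free fermions and two-dimensional Ising model, arXiv:math-ph/0411084.
\bibitem{FV} S. Friedli and Y. Velenik, \emph{Statistical Mechanics of Lattice Systems} (Cambridge University Press, 2017).
\bibitem{Hecht} R. Hecht, Correlation functions for the two-dimensional Ising model, Phys. Rev. \textbf{158}, 557 (1967).
\bibitem{CHI} D. Chelkak, C. Hongler, and K. Izyurov, Correlations of primary fields in the critical Ising model, arXiv:2103.10263.
\bibitem{DHN} H. Duminil-Copin, C. Hongler, and P. Nolin, Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model, Commun. Pure Appl. Math. \textbf{64}, 1165 (2011).
\bibitem{HS} C. Hongler and S. Smirnov, The energy density in the planar Ising model, Acta Math. \textbf{211}, 191 (2013).
\bibitem{CJN} F. Camia, J. Jiang, and C. M. Newman, Exponential decay for the near-critical scaling limit of the planar Ising model, Commun. Pure Appl. Math. \textbf{73}, 1371 (2020), arXiv:1707.02668.
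\bibitem{DM} H. Duminil-Copin and I. Manolescu, Planar random-cluster model: scaling relations, Forum Math. Pi \textbf{10}, e23 (2022).
\bibitem{CGN} F. Camia, C. Garban, and C. M. Newman, The Ising magnetization exponent on $\mathbb Z^2$ is $1/15$, Probab. Theory Relat. Fields \textbf{160}, 175 (2014).
\bibitem{Wegner} F. J. Wegner, Duality in generalized Ising models and phase transitions without local order parameters, J. Math. Phys. \textbf{12}, 2259 (1971).
\end{thebibliography}

\end{document}
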